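# One-Way Augmented Shuffle Protocols with Central-Model Accuracy and Subpolynomial Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under approximate DP (Differential Privacy), a trusted curator can estimate the frequencies of all $d$ items with an error that does not depend on $d$. An augmented shuffler, which samples encrypted reports and adds dummies, attains the same error even if all other users collude with the data collector, but known ways of doing so send dummies for every item. Existing methods that avoid a cost polynomial in $d$ lose accuracy, add interaction, use stronger cryptography, or give up robustness to collusion.

We show that none of these concessions is necessary. Our GM (Gate-and-Mask) protocol sends data in one direction only, and its shuffler only samples, adds data-independent dummies, and shuffles. It provides $(\varepsilon,\delta)$-DP against a computationally unbounded data collector who colludes with all users but one. Its maximum error is the central-model optimum $O(\log(1/\delta)/(\varepsilon n))$. Its communication and running time are $\exp(O(\sqrt{\log d\,\log(1/\delta)}\,\log\log d))$, and they are $d^{o(1)}$ whenever $\log(1/\delta)=o(\log d)$. We also prove that the usual design, with deterministic reports and independent dummy counts, cannot achieve this.

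## I. Introduction

Frequency estimation over a huge domain, such as the set of all URLs, is a basic task in DP. For $n$ users and $d$ items, the optimal maximum error in the central model is $\Theta(\min\{\log d,\log(1/\delta)\}/(\varepsilon n))$ [4, 5]. Thus, the error stops growing once $d$ exceeds $1/\delta$.

Balcer and Cheu [4] obtained an error independent of $d$ in the shuffle model. Their users send $\Theta(d)$ messages each, and they asked whether this cost can be reduced at similar accuracy. The same cost appears in the *augmented* shuffle model, where the shuffler supplies the noise and privacy therefore survives collusion between the data collector and users. The LNF (Local-Noise-Free) protocol [2] adds dummies for each of the $d$ items.

Murakami, Sei, and Eriguchi [1] reduce the dependence on $d$ to $\sqrt d$ with their FME (Filtering-with-Multiple-Encryption) protocol. To do so, they pass the data between the two servers three times. Without interaction, one can use sketches [3, 6, 7], but the error then grows with $d$. One can also cut each item into $c$ pieces, which gives a cost of $d^{1/c}$ and an error that grows with $c$. All of this suggests that a one-way, collusion-robust protocol with optimal error must pay $d^{\Omega(1)}$.

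We show that it need not. For $\delta=1/\mathrm{poly}(n)$, our protocol has optimal error and cost $d^{o(1)}$ on every domain of superpolynomial size.

### A. Technical Overview

**Our Protocol.** Noisy counts of hash values give the frequency of any item that the data collector can name. The difficulty is to reveal the *names* of popular items. It is unsafe to reveal an item when its hash value is popular, because the data collector can simulate users with colliding items.

We release an item $y$ only when about $\log(1/\delta)$ noisy Reed–Solomon sketches all correlate with the codeword of $y$. We call these tests *gates*. By the distance of the code, simulated users can open the gates for $y$ only if one of them holds $y$. We then need *masks* to hide whether the victim holds $y$ as well. The data collector receives random functions from a linear space spanned by gates and masks, and the released items are their common zeros.

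**Technical Novelty.** Our main step is an exact identity between two such spaces (Lemma 2). A victim holding $y$ can be replaced by a user holding nothing, provided that one noise array is shifted. The identity holds jointly over *all* inputs of the other users, so it covers everything an unbounded attacker can learn by simulating them. It yields a subpolynomial protocol for a function for which the generic collusion-robust constructions cost at least $d$.

### B. Our Contributions

- We give a one-way augmented shuffle protocol with information-theoretic DP under arbitrary collusion with users, optimal error, and subpolynomial cost (Theorems 2–4). To our knowledge, it is the first such protocol.
- We prove a polynomial lower bound for deterministic reports with independent dummy counts (Theorem 1). No tuning of LNF-style hashing or sketching can therefore match our protocol.

The result is asymptotic. Its constants are far too large for deployment, and we do not claim robustness to poisoning. All proofs are in Appendices A to C.

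## II. Related Work

**Shuffle DP.** Multi-message protocols achieve communication polylogarithmic in $d$ with an error that also grows polylogarithmically [6, 7]. The count-min sketch has been applied to the augmented shuffle model in [3]. The question in [4] was posed for the pure shuffle model. We answer its counterpart for an augmented shuffler and arbitrary collusion with users.

**Cryptographic Protocols.** Two-server protocols for sparse histograms and heavy hitters [8–10] are much more efficient than ours, but their servers interact. In Nebula [11], users interact with a server that evaluates an oblivious pseudorandom function. We use encryption only to hide messages from the shuffler.

Additive randomized encodings [12] reduce secure computation to summation. Bitansky, Erabelli, Garg, and Ishai [13] construct statistically secure ones for all functions, which lets the shuffle model simulate the central model when nobody colludes with the evaluator. Lemma 4 is essentially a two-party case of their result, and we prove it only for completeness. Collusion is addressed by non-interactive secure multiparty computation [14], whose generic information-theoretic protocols are at least as large as the truth table.

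**Borrowed Tools.** Codes and rejection steps appear in locally private heavy-hitter protocols [18, 19]. Representing an intersection of sets by random combinations of polynomials goes back to Kissner and Song [17].

## III. Preliminaries

### A. Notations

User $i\in[n]$ holds $x_i\in[d]$. Let $f_x$ be the fraction of users holding $x$, and let $\hat f_x$ be its estimate. We write $\log$ for $\log_2$, $\mathbf 1[\cdot]$ for an indicator, and $\mathrm{Poi}$ for the Poisson distribution. Statistical distance means total variation distance.

### B. Differential Privacy

**Definition 1.** An algorithm $\mathcal M$ provides $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in A]\le e^\varepsilon\Pr[\mathcal M(D')\in A]+\delta$$
for all events $A$ and all databases $D,D'$ that differ in one entry.

### C. One-Way Augmented Shuffle Model

All parties see a public random string. Each user turns her input into a list of messages. The shuffler may discard messages at random without reading them. It then adds a data-independent random multiset of dummies, permutes everything uniformly, and forwards the result. The data collector sends nothing.

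We describe protocols in plaintext. In an implementation, each message is encrypted for the data collector under any IND-CPA public-key scheme. Our users send a fixed number of messages of fixed length, so the shuffler learns nothing from their ciphertexts.

### D. Communication Cost and Accuracy

As in [1], $C_{tot}$ is the expected total number of bits sent. Encryption multiplies it by a polynomial in the security parameter. We measure accuracy by $\max_x|\hat f_x-f_x|$, and only nonzero estimates are listed. Running times assume exact samplers for standard one-dimensional distributions.

## IV. Collusion Attacks

The shuffler follows the protocol and does not collude with the data collector. The data collector is computationally unbounded.

**Definition 2.** A protocol provides $(\varepsilon,\delta)$-DP and is *robust to collusion with users* if the following holds for every public string and every user $i$. The shuffled messages, together with the inputs and coins of all other users, satisfy Definition 1 for changes of $x_i$.

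The *core view* of user $i$ is the multiset consisting of the dummies and her surviving messages. The other users' contributions can be generated independently and added to it. Hence it suffices to prove DP for the core view. By the same token, an attacker can add any simulated users to the core view and decode as often as she likes.

## V. Baseline Protocols

**Protocol.** We call a one-way protocol a *count-noise protocol* if, for each public string:

- a user's messages are a deterministic function of her input, and all of them are kept;
- the numbers of dummy copies of distinct messages are independent.

With sampling probability one, this class contains the LNF protocol, the common-hash protocol of [1], and their count-min variants.

**Limitations.** These protocols cannot be both accurate and efficient.

**Theorem 1.** *Let $\varepsilon\le1$ and $\delta\le\varepsilon^2/10$. Let $\Delta\ge1$ and $M\ge2$ be integers with $n>2\Delta$. Suppose that a count-noise protocol satisfies Definition 2 and, for every input and public string, sends at most $M$ messages in expectation. If on every input its error is at most $\Delta/n$ with probability $0.9$, then*
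$$\log d=O\big((1+\varepsilon^2\Delta^2)\log M\big).$$

At the optimal error, Theorem 1 gives $M\ge d^{\Omega(1/\log^2(1/\delta))}$. For fixed $\delta$, this is polynomial in $d$.

## VI. Gate-and-Mask Protocol

Throughout this section, $n\ge2$, $1/n\le\varepsilon\le1$, and $1/d\le\delta\le1/n$. Put
$$\ell=\lceil\log d\rceil,\qquad \kappa=\log(1/\delta),\qquad \Gamma=\sqrt{\ell\kappa}\,\log(2\ell/\kappa).$$
We call a quantity *small* if it is $2^{O(\Gamma)}$.

### A. Technical Motivation and Overview

The shuffler prepares *slots*, each with a secret noise array. A user occupies one slot anonymously and increments the $L$ cells of its array indexed by her codeword. An item is released if it is held in one of $k$ slots and has a high score in all $k$ arrays.

A high score is a threshold condition, which is hard to express linearly. We therefore run a separate test for each exact pattern of cell values with a high score. There are $L^{O(kL)}$ patterns, and each row of an array has about $d^{2/L}$ cells. Balancing these two costs gives the square root in $\Gamma$.

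### B. Details

**Code.** Let
$$m=\lceil\sqrt{\ell/\kappa}\rceil,\quad L=2m,\quad r=\lceil\sqrt{\ell\kappa}\rceil+1,\quad k=\lceil30\ln(20/\delta^2)\rceil,\quad K=20k.$$
Let $\mathbb F$ be the field with $2^r$ elements. Since $mr\ge\ell$, we regard $[d]$ as a subset of $\mathbb F^m$. Since $2^r\ge L$, we can fix distinct $\alpha_1,\dots,\alpha_L\in\mathbb F$ and define
$$\lambda_j(t)=\textstyle\sum_{c=1}^m t_c\,\alpha_j^{c-1}.$$
Any $m$ of these linear forms are linearly independent.

Let $X=\mathbb F^m\cup\{\bot\}$, where $\bot$ means "no item." For $z\in\mathbb F^m$, let $e(z)$ be the $[L]\times\mathbb F$ integer array with ones at the cells $(j,\lambda_j(z))$ and zeros elsewhere. Let $e(\bot)=0$.

**Noise.** A *noise array* $N$ has independent $\mathrm{Poi}(\rho)$ entries, where $\rho=L/1600$. It is *typical for* $y\in\mathbb F^m$ if
$$\Big|\textstyle\sum_jN(j,\lambda_j(y))-\rho L\Big|\le L/4.$$
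By Chebyshev's inequality, this holds with probability at least $0.99$. The *effective input* $\mathrm{eff}(N,z)$ is $z$ if $z\ne\bot$ and $N$ is typical for $z$. Otherwise it is $\bot$.

Let $I$ be a set of $k$ slots. A *pattern* is a matrix $\tau\in\mathbb Z_{\ge0}^{I\times[L]}$ such that
$$\rho L+3L/4\le\textstyle\sum_j\tau_{ij}\le\rho L+5L/4\qquad\text{for all }i\in I.\tag{1}$$

**Gates and Masks.** Fix arrays $N=(N_i)_{i\in I}$ and a pattern $\tau$. We consider $\mathbb F$-valued functions of a candidate item $t\in\mathbb F^m$ and slot inputs $z=(z_i)_{i\in I}\in X^I$.

For $w\in X$, write $\bar w=w$ if $w\ne\bot$ and $\bar w=0$ otherwise. Let $\mathcal A$ be the span of the functions $1,\mathbf 1[w=\bot],\bar w_1,\dots,\bar w_m$ on $X$. Let $\mathcal A^{\otimes I}$ be the span of the products $\prod_{i\in I}q_i(z_i)$ with $q_i\in\mathcal A$. Define
$$\gamma_{ij}(t,z)=\mathbf 1\big[(N_i+e(z_i))(j,\lambda_j(t))\ne\tau_{ij}\big],$$
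$$\mathcal Z_i=\mathrm{span}\{\mathbf 1[z_i=\bot],\ t_1-\bar z_{i,1},\dots,t_m-\bar z_{i,m}\}.$$
Let $W(N,\tau)$ be the span of all functions of the following two forms:
$$\text{gates: }\ \gamma_{ij}(t,z)\,g(\lambda_j(t))\,p(t)\,q(z),\qquad\text{masks: }\ g(\lambda_j(t))\prod_{i\in I}\zeta_i(t,z).$$
Here $i\in I$, $j\in[L]$, $g:\mathbb F\to\mathbb F$ is arbitrary, $p$ is a polynomial of degree at most $k$, $q\in\mathcal A^{\otimes I}$, and $\zeta_i\in\mathcal Z_i$.

**Lemma 1.** *All functions in $W(N,\tau)$ vanish at $(t,z)$ if and only if $\gamma_{ij}(t,z)=0$ for all $i,j$ and $t=z_i$ for some $i$.*

The next lemma is the heart of the privacy proof. We write $W|_{z_s=y}$ for the space obtained from $W$ by fixing $z_s=y$.

**Lemma 2.** *Let $s\in I$ and $y\in\mathbb F^m$. Suppose that $N_i$ is typical for $y$ for some $i\in I\setminus\{s\}$. Let $N'$ be $N$ with $N_s$ replaced by $N_s+e(y)$. Then, for every pattern $\tau$,*
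$$W(N,\tau)|_{z_s=y}=W(N',\tau)|_{z_s=\bot}.$$

**Evaluation by Shuffling.** Two more lemmas let the data collector evaluate a secret function $P\in W(N,\tau)$ on the slot inputs.

**Lemma 3.** *There is a public map $u$ from $X$ to vectors over $\mathbb F$ of small length, and a randomized algorithm that turns any $P\in W(N,\tau)$ into affine maps $(\Phi_i)_{i\in I}$ of a fixed small size, such that:*

1. *the values $(\Phi_i(u(z_i)))_{i\in I}$ determine the function $P(\cdot,z)$;*
2. *for $s\in I$ and $y\in X$, the joint distribution of $\Phi_s(u(y))$ and the maps $(\Phi_i)_{i\ne s}$ depends on $(N,P,y)$ only through the function $P|_{z_s=y}$.*

*Sampling and reconstruction take small time.*

**Lemma 4.** *Let $1/\eta$ be small, and consider affine maps $\Phi$ of a fixed small size. There are randomized algorithms $\mathsf{Slot}(N,\Phi)$ and $\mathsf{User}(z)$, for a single array $N$ and $z\in X$, each of which outputs a fixed small number of messages. The multiset union of their outputs:*

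1. *can be decoded to $\Phi(u(\mathrm{eff}(N,z)))$ except with probability $\eta$;*
2. *is within statistical distance $\eta$ of a distribution that depends only on this value.*

*Encoding and decoding take small time.*

**Parameters.** The public string is a universal hash function $h:[d]\to[b]$, where $b=\lceil2/\delta^3\rceil$. There are $\nu=\lceil\log n\rceil+2$ *levels*. Each pair of a level and a hash value is a *bucket* with $K$ slots. A *test* is a pair $(I,\tau)$, where $I$ consists of $k$ slots of one bucket and $\tau$ is a pattern. Let $T$ be the number of tests, and let $G=\sum_{c\le r+k}\binom{mr}{c}$. We set
$$R=G+\Big\lceil\log\frac{4T}\delta\Big\rceil,\quad \eta=\frac{\delta}{20\nu bK},\quad C=1+e^{2000},\quad \beta=\frac{\varepsilon}{8C},\quad \mu=\Big\lceil\frac4\varepsilon\ln\frac4\delta\Big\rceil.$$

**Protocol.** Every message is tagged either as a count message or with the name of a slot.

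> **Algorithm 1: GM protocol.**
>
> *User with input $x$:*
> 1. Send the count message $h(x)$.
> 2. Choose level $v<\nu$ with probability $2^{-v}$, and level $\nu$ otherwise. Choose a uniform slot in bucket $(v,h(x))$. Send the *bundle* $\mathsf{User}(x)$, tagged with this slot.
>
> *Shuffler:*
>
> 3. Keep every count message. Keep each bundle independently with probability $\beta$.
> 4. For each $a\in[b]$, add $D_a\in\{0,\dots,2\mu\}$ count messages $a$, where $\Pr[D_a=c]\propto e^{-\varepsilon|c-\mu|/4}$.
> 5. Draw a noise array $N_s$ for each slot $s$. For each test $(I,\tau)$, draw $R$ independent uniform functions from $W((N_i)_{i\in I},\tau)$, and apply Lemma 3 to each. Let $\Phi_s$ be the concatenation of all maps made for slot $s$.
> 6. To each slot $s$, add $\mathsf{Slot}(N_s,\Phi_s)$ and $J_s\sim\mathrm{Poi}(1)$ independent bundles $\mathsf{User}(\bot)$. Shuffle and send all messages.
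>
> *Data collector:*
>
> 7. Decode each slot that contains exactly one bundle. These slots are recognized by their numbers of messages.
> 8. For each test whose slots were all decoded, reconstruct its $R$ functions of $t$. Add their common zeros to a set $\Lambda$.
> 9. For $x\in\Lambda$, output $\hat f_x=(\tilde c_{h(x)}-\mu)/n$, where $\tilde c_a$ is the number of count messages $a$. All other estimates are zero.

### C. Theoretical Properties

**Privacy and Robustness.**

**Theorem 2.** *The GM protocol provides $(\varepsilon,\delta)$-DP and is robust to collusion with users.*

**Efficiency.**

**Theorem 3.** *$C_{tot}$ and the expected running time of every party are $2^{O(\Gamma)}$. In particular, they are $d^{o(1)}$ whenever $\log(1/\delta)=o(\log d)$.*

**Accuracy.**

**Theorem 4.** *For every database, with probability at least $1-\delta$,*
$$\max_{x\in[d]}|\hat f_x-f_x|=O\Big(\frac{\log(1/\delta)}{\varepsilon n}\Big),$$
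*where the implied constant is absolute.*

**Summary.** The condition in Theorem 3 describes exactly the regime in which the rate $\log(1/\delta)/(\varepsilon n)$ is asymptotically better than $\log d/(\varepsilon n)$. When $\log(1/\delta)=(\log d)^{o(1)}$, our cost is $\exp((\log d)^{1/2+o(1)})$. Under the conditions of Theorem 1, count-noise protocols need $\exp((\log d)^{1-o(1)})$ for the same error.

## VII. Conclusion

A shuffler that never reads a message and never hears from the data collector suffices for optimal histogram error, arbitrary collusion with users, and subpolynomial communication. Two questions remain open. First, we do not know whether the cost can be made polylogarithmic in $d$, as Theorem 1 does not cover general one-way protocols. Second, a fake user can jam slots and thereby suppress items, so robustness to poisoning needs a further idea.

## References

[1] T. Murakami, Y. Sei, R. Eriguchi. Augmented shuffle differential privacy protocols for large-domain categorical and key-value data. NDSS 2026. arXiv:2509.02004.

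[2] T. Murakami, Y. Sei, R. Eriguchi. Augmented shuffle protocols for accurate and robust frequency estimation under differential privacy. IEEE S&P 2025.

[3] T. Murakami, Y. Sei, R. Eriguchi. Fully oblivious differential privacy for frequency estimation in the augmented shuffle model with trusted processors. arXiv:2606.09402.

[4] V. Balcer, A. Cheu. Separating local & shuffled differential privacy via histograms. ITC 2020.

[5] M. Bun, K. Nissim, U. Stemmer. Simultaneous private learning of multiple concepts. ITCS 2016.

[6] B. Ghazi, N. Golowich, R. Kumar, R. Pagh, A. Velingker. On the power of multiple anonymous messages. EUROCRYPT 2021.

[7] A. Cheu, M. Zhilyaev. Differentially private histograms in the shuffle model from fake users. IEEE S&P 2022.

[8] J. Bell et al. Distributed, private, sparse histograms in the two-server model. CCS 2022.

[9] D. Boneh, E. Boyle, H. Corrigan-Gibbs, N. Gilboa, Y. Ishai. Lightweight techniques for private heavy hitters. IEEE S&P 2021.

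[10] B. Balle et al. Hash-Prune-Invert: Improved differentially private heavy-hitter detection in the two-server model. ePrint 2024/2024.

[11] A. S. Shamsabadi et al. Nebula: Efficient, private and accurate histogram estimation. CCS 2025.

[12] S. Halevi, Y. Ishai, E. Kushilevitz, T. Rabin. Additive randomized encodings and their applications. CRYPTO 2023.

[13] N. Bitansky, S. Erabelli, R. Garg, Y. Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. Preprint, 2025.

[14] A. Beimel et al. Non-interactive secure multiparty computation. CRYPTO 2014.

[15] U. Feige, J. Kilian, M. Naor. A minimal model for secure computation. STOC 1994.

[16] Y. Ishai, E. Kushilevitz. Perfect constant-round secure computation via perfect randomizing polynomials. ICALP 2002.

[17] L. Kissner, D. Song. Privacy-preserving set operations. CRYPTO 2005.

[18] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC 2015.

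[19] M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. PODS 2018.

[20] D. Dubhashi, D. Ranjan. Balls and bins: A study in negative dependence. Random Structures & Algorithms, 1998.

[21] L. Birgé, P. Massart. Minimum contrast estimators on sieves: Exponential bounds and rates of convergence. Bernoulli, 1998.

## Appendix A: Proof of Theorem 1

Let $H^2(P,Q)=1-\sum\sqrt{PQ}=\frac12\sum(\sqrt P-\sqrt Q)^2$ be the squared Hellinger distance. Fix the public string. Let $Z$ be the vector of dummy counts, and let $g_y$ be the vector of message counts for input $y$ minus that for input $1$.

**One User.** At points where $P\ge Q$,
$$(\sqrt P-\sqrt Q)^2\le2(P-e^\varepsilon Q)_++2(e^{\varepsilon/2}-1)^2Q,$$
and the symmetric bound holds elsewhere. Hence DP gives
$$H^2(Z,Z+g_y)\le2\delta+(e^{\varepsilon/2}-1)^2\le0.63\,\varepsilon^2.$$
Let $H_{a,y}=H(Z_a,Z_a+g_y(a))$. By independence, $\prod_a(1-H_{a,y}^2)\ge1-0.63\varepsilon^2$. Therefore $\sum_aH_{a,y}^2\le2\varepsilon^2$.

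Call a message $a$ *used* if $g_y(a)\ne0$ for some $y$. For such $a$ and $y$,
$$0.37\le1-H_{a,y}^2\le2\sqrt{\Pr[Z_a\ne0]}.$$
So each used message has at least $1/30$ dummies in expectation, and at most $30M$ messages are used. The other coordinates carry no information, and we drop them.

**Many Users.** Let $c=2\Delta+1$ users hold a uniform $y\in\{2,\dots,d\}$, and let the rest hold $1$. The view is equivalent to $Z+cg_y$. Let $P_{a,y}$ be the distribution of its $a$-th coordinate. The triangle inequality and translation invariance give $H(P_{a,y},Z_a)\le cH_{a,y}$.

Let $Q_a$ be the distribution of $Z_a+cV$, where $V$ is drawn uniformly from $\{-M,\dots,M\}$ with probability $1/M$ and is zero otherwise. Since $|g_y(a)|\le M$,
$$P_{a,y}\le BQ_a\ \text{ for }B=M(2M+1),\qquad H^2(P_{a,y},Q_a)\le2c^2H_{a,y}^2+2/M.$$
Whenever $P\le BQ$, we have $\mathrm{KL}(P\|Q)\le2(2+\ln B)H^2(P,Q)$ [21]. The mutual information between $y$ and the view is thus at most
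$$\max_y\textstyle\sum_a\mathrm{KL}(P_{a,y}\|Q_a)=O\big((1+c^2\varepsilon^2)\log M\big).$$
This bound holds for each public string.

When the error is at most $\Delta/n$, the item $y$ is the only item other than $1$ whose estimate exceeds $\Delta/n$. Fano's inequality completes the proof. ∎

## Appendix B: Proofs of the Lemmas

### A. Proof of Lemma 1

Every gate is a multiple of some $\gamma_{ij}$, and each $\gamma_{ij}$ is itself a gate. If $t=z_i$ for some $i$, then all of $\mathcal Z_i$ vanishes at $(t,z)$, and so does every mask. Otherwise, each $\mathcal Z_i$ has an element that is nonzero at $(t,z)$. Their product is a mask that is nonzero there. ∎

### B. Proof of Lemma 2

A product of function spaces denotes the span of the products of their elements. Define
$$\mathcal B=\mathrm{span}\{g(\lambda_j(t)):j\in[L],\ g:\mathbb F\to\mathbb F\},$$
$$\mathfrak m=\mathrm{span}\{t_1-y_1,\dots,t_m-y_m\},\qquad \Pi=\textstyle\prod_{i\ne s}\mathcal Z_i.$$

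**Step 1: The two sides.** Since $N_s+e(y)=N'_s+e(\bot)$, each $\gamma_{ij}$ restricts to the same function on both sides. On both sides, $\mathcal A^{\otimes I}$ restricts onto $\mathcal A^{\otimes(I\setminus\{s\})}$. Thus the restricted gates span the same space, which we call $\mathcal U$.

The space $\mathcal Z_s$ restricts to $\mathfrak m$ at $z_s=y$. At $z_s=\bot$, it restricts to $\mathrm{span}\{1,t_1,\dots,t_m\}=\mathbb F+\mathfrak m$. The left and right sides of the lemma are therefore
$$W_y=\mathcal U+\mathcal B\,\mathfrak m\,\Pi\qquad\text{and}\qquad W_y+\mathcal B\,\Pi.$$
We must show that $\mathcal B\Pi\subseteq W_y$.

**Step 2: Reduction to $\Pi$.** Given $g$ and $j$, let $\tilde g(a)=(g(a)-g(\lambda_j(y)))/(a-\lambda_j(y))$ for $a\ne\lambda_j(y)$, and let $\tilde g(\lambda_j(y))=0$. Then
$$g(\lambda_j(t))-g(\lambda_j(y))=\tilde g(\lambda_j(t))\,\lambda_j(t-y)\in\mathcal B\mathfrak m.\tag{2}$$
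Hence $\mathcal B\Pi\subseteq\Pi+\mathcal B\mathfrak m\Pi$, and it suffices to show that $\Pi\subseteq W_y$.

**Step 3: A membership criterion.** Let $\chi_j(t)=\mathbf 1[\lambda_j(t)=\lambda_j(y)]$. Suppose that $\pi\in\Pi$ satisfies, for some $i$ and $j$,
$$\gamma_{ij}=1\ \text{ at every point where }\ \chi_j\pi\ne0.\tag{3}$$
Then
$$\pi=\gamma_{ij}\chi_j\pi+(1-\chi_j)\pi.$$
The first term lies in $\mathcal U$, because $\pi$ is a polynomial in $t$ of degree less than $k$ with coefficients in $\mathcal A^{\otimes(I\setminus\{s\})}$. The second term lies in $\mathcal B\mathfrak m\Pi$ by (2). So $\pi\in W_y$.

**Step 4: Elements satisfying (3) span $\Pi$.** Take $i\ne s$ such that $N_i$ is typical for $y$, and put $c_j=\tau_{ij}-N_i(j,\lambda_j(y))$. Typicality and (1) give
$$\textstyle\sum_jc_j\ge L/2=m.$$
Where $\chi_j(t)=1$, we have $\gamma_{ij}=0$ exactly when the bit $e(z_i)(j,\lambda_j(y))$ equals $c_j$.

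If some $c_j\notin\{0,1\}$, this never happens for that $j$. Then every $\pi\in\Pi$ satisfies (3).

Otherwise, there is a set $S$ of $m$ indices $j$ with $c_j=1$. The forms $(\lambda_j)_{j\in S}$ are linearly independent. Hence $\mathcal Z_i$ is spanned by $\mathbf 1[z_i=\bot]$ and the functions $\lambda_j(t-\bar z_i)$ for $j\in S$. So $\Pi$ is spanned by products $\pi$ whose $i$-th factor is one of these functions.

- If the factor is $\lambda_j(t-\bar z_i)$, use this $j$. Then $\chi_j\pi\ne0$ implies $\lambda_j(\bar z_i)\ne\lambda_j(y)$.
- If the factor is $\mathbf 1[z_i=\bot]$, use any $j\in S$. Then $\chi_j\pi\ne0$ implies $z_i=\bot$.

In both cases, $e(z_i)(j,\lambda_j(y))=0\ne c_j$. Thus (3) holds. ∎

### C. Proof of Lemma 3

**Ambient Space.** Write $t$ as $mr$ bits. Let $\mathcal G$ be the $\mathbb F$-span of the products of at most $r+k$ of these bits, so that $\dim\mathcal G=G$. The function $g(\lambda_j(t))$ depends on $r$ parities of the bits, and so has degree at most $r$ in them. Each $t_c$ has degree one. Hence $g(\lambda_j(t))p(t)\in\mathcal G$ whenever $\deg p\le k$.

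Let $\mathcal F$ be the space of functions on $X$ spanned by $\mathcal A$ and the products of elements of $\mathcal A$ with single entries of $e(\cdot)$. Choose a basis $1,u_1,\dots,u_D$ of $\mathcal F$ that begins with a basis $1,u_1,\dots,u_{D_0}$ of $\mathcal A$. Let $u=(u_1,\dots,u_D)$.

For each $i\in I$, introduce a block $U_i$ of $D$ formal variables. Let $\mathcal T$ be the span of the multilinear monomials that contain at most one variable from each block, and at most one variable in total whose index exceeds $D_0$. This space is closed under translation of the variables.

A function of one bit is affine in that bit. So $\gamma_{ij}\cdot\mathbf 1[\lambda_j(t)=a]$ equals $\mathbf 1[\lambda_j(t)=a]$ times an affine function of $e(z_i)(j,a)$. Consequently, when $P$ is expanded in the monomial basis of $\mathcal G$, each coefficient is a polynomial in $\mathcal T$ evaluated at $U_i=u(z_i)$.

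Since $1,u_1,\dots,u_D$ are linearly independent, a polynomial that is affine in each block is determined by the function of the $z_i$ that it computes. Finally,
$$G\le(3m)^{r+k},\qquad D+1\le(1+L2^r)(m+2),\qquad \dim\mathcal T\le k(D+1)(m+2)^{k-1},$$
and all three bounds are small.

**Construction.** We treat each of the $G$ coefficients independently, so let $P\in\mathcal T$. Choose uniform $a_i\in\mathbb F^D$ for $i\in I$. Choose $Q_i\in\mathcal T$ uniformly subject to $\sum_iQ_i(U)=P(U-a)$. Define
$$\Phi_i(w)=\big(w+a_i,\ Q_i|_{U_i=w+a_i}\big),$$
where the polynomial is given by its coefficients. This map is affine in $w$.

The first components give the point $(u(z_i)+a_i)_{i\in I}$. Evaluating the second components at this point and adding the results gives $P((u(z_i))_i)$. This proves part 1.

For part 2, the pairs $(a_i,Q_i)_{i\ne s}$ and the vector $v=u(y)+a_s$ are independent and uniform, whatever $P$ and $y$ are. The only other part of the view is
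$$Q_s|_{U_s=v}=P|_{U_s=u(y)}\big((U_i-a_i)_{i\ne s}\big)-\textstyle\sum_{i\ne s}Q_i|_{U_s=v}.$$
It is determined by those uniform values and the function $P|_{z_s=y}$. ∎

### D. Proof of Lemma 4

We use the following theorem [15, 16].

> Suppose that each output bit of $F:\{0,1\}^p\to\{0,1\}^{p'}$ has a deterministic branching program of size $S$. Then one can sample, in time $\mathrm{poly}(p,p',S)$, fixed-length labels $(Y_{c,0},Y_{c,1})_{c\in[p]}$ with the following property. For every input $w$, the tuple $(Y_{c,w_c})_c$ can be efficiently decoded to $F(w)$, and its distribution depends only on $F(w)$.

Our $F$ has two groups of inputs. The shuffler supplies the coefficients of $\Phi$ and the entries of $N$, capped at $2L^2$. The cap does not affect typicality. The user supplies $e(z)$ and $u(z)$. The output is $\Phi(u(\mathrm{eff}(N,z)))$.

A branching program of small size accumulates $\sum_{j,a}e(z)(j,a)N(j,a)$ and tests typicality. It then computes one bit of $\Phi(u(z))$ or $\Phi(u(\bot))$ as an inner product modulo two.

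The shuffler samples the labels. It remains to reveal the labels selected by the inputs, and nothing else. We first do this assuming that the data collector sees only the XOR of two strings, one from each party. The shuffler writes the labels of its own input bits at positions where the user writes zero. For the user's labels, we amplify a leaky encoding by secret sharing, following the approach of [13].

**Transferring One Label Bit.** The shuffler has bits $y_0,y_1$, the user has a bit $w$, and only $y_w$ may be revealed. The user splits $w$ into uniform XOR shares $w_1,\dots,w_\sigma$. The shuffler splits $y_0$ into uniform XOR shares $a_1,\dots,a_\sigma$. For each $v\in[\sigma]$, there are two $\sigma$-bit registers, indexed by $c\in\{0,1\}$.

- The shuffler writes zero to register $c$ if $a_v\oplus c(y_0\oplus y_1)=0$, and a uniform string otherwise.
- The user writes zero to register $w_v$, and a uniform string to the other register.

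Let $o_v=a_v\oplus w_v(y_0\oplus y_1)$, so that $\bigoplus_vo_v=y_w$. After the XOR, both registers are uniform if $o_v=1$. If $o_v=0$, register $w_v$ is zero and the other is uniform. Testing for zero registers thus recovers $y_w$ except with probability $\sigma2^{1-\sigma}$.

Given the shares $w_v$, the vector $o$ is uniform among the vectors of parity $y_w$. So it is independent of these shares. The registers reveal only $o$ and the shares $w_v$ with $o_v=0$. If $o\ne0$, these form a proper subset of the shares and are therefore uniform. Hence the registers can be simulated from $y_w$ within distance $\Pr[o=0]\le2^{1-\sigma}$.

**XOR by Shuffling.** Consider a bit position at which the user has $w$ and the shuffler has $w'$. The user sends one message carrying $w$. The shuffler adds $2B$ messages, of which $w'+2V$ carry $1$ and the rest carry $0$, where $V$ is uniform in $\{0,\dots,B-1\}$. All these messages are tagged with the position.

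The number of ones is $w+w'+2V$. Its parity is $w\oplus w'$, and its distribution is within distance $1/B$ of that of $(w\oplus w')+2V$.

We use fresh randomness for each label bit and each position. Their numbers are small, so some $\sigma=O(\Gamma)$ and a small $B$ make both the total decoding error and the total simulation error at most $\eta$. ∎

## Appendix C: Proofs of Statements in Section VI-C

We repeatedly use
$$e^{-2(0.03)^2K}=e^{-0.036k}\le\delta^2/20.\tag{4}$$

### A. Proof of Theorem 2

Fix $h$ and consider the core view. Its count messages and its slot messages use independent randomness. By composition, it suffices to prove $(\varepsilon/2,\delta/2)$-DP for each part.

**Count Messages.** Changing the victim's input shifts at most two counts by one. Each shift changes probabilities by a factor of at most $e^{\varepsilon/4}$, except at one endpoint of the noise range. That endpoint has mass at most $e^{-\varepsilon\mu/4}\le\delta/4$. This gives $(\varepsilon/2,\delta/2)$-DP.

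**Slot Messages: An Ideal View.** Let $Q$ be the distribution of $(J,N)=(J_s,N_s)_s$ as drawn by the shuffler. For input $y$, define $P_y$ by drawing from $Q$ and then, if the victim's bundle is kept and lies in slot $s$, making the replacement
$$J_s\leftarrow J_s+1,\qquad N_s\leftarrow N_s+e(\mathrm{eff}(N_s,y)).\tag{5}$$
We first show that $y\mapsto P_y$ is private.

For a fixed slot $s$, the result of (5) has density $J_s\,\omega(N_s)$ with respect to $Q$, where
$$\omega(V)=\mathbf 1[V\text{ is not typical for }y]+\mathbf 1[V-e(y)\text{ is typical for }y]\prod_{j=1}^L\frac{V(j,\lambda_j(y))}\rho.$$
When the second indicator is one, $\sum_jV(j,\lambda_j(y))\le\rho L+5L/4$. By the AM–GM inequality, the product is then at most $(1+5/(4\rho))^L\le e^{2000}$. Thus $\omega\le C$.

For a uniform slot of a fixed bucket, the density is therefore at most $C\sum_sJ_s/K$, where the sum runs over the bucket. After (5), this sum is distributed as $1+\mathrm{Poi}(K)$. It exceeds $2K$ with probability at most $(e/4)^K\le\delta/20$. Averaging over the sampling decision and the level, we obtain, for every event $A$,
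$$(1-\beta)Q(A)\le P_y(A)\le(1-\beta+2C\beta)Q(A)+\delta/20.$$
Since $2C\beta/(1-\beta)\le\varepsilon/2$, all inputs $y,y'$ satisfy
$$P_y(A)\le e^{\varepsilon/2}P_{y'}(A)+\delta/20.\tag{6}$$

**Slot Messages: Simulation.** Let $\mathsf{Sim}(J,N)$ run steps 5 and 6 of Algorithm 1 with the given arrays and the given numbers of dummy bundles. We claim that the real slot messages are within distance $3\delta/20$ of $\mathsf{Sim}(P_y)$.

If the victim's bundle is discarded, the two distributions coincide. Suppose that it is kept and lies in slot $s$. Call $N$ *exceptional* if at least $k-1$ arrays in this bucket are not typical for $y$. The expected number of such arrays is at most $0.01K$, and $k-1\ge0.04K$. By Hoeffding's inequality and (4), $N$ is exceptional with probability at most $\delta^2/20$.

Fix $J$ and a non-exceptional $N$. Let $\hat y=\mathrm{eff}(N_s,y)$, and let $(J',N')$ be the result of (5). We change the real experiment in three steps.

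1. Replace $\mathsf{Slot}(N_s,\Phi_s)\cup\mathsf{User}(y)$ by its simulation from $\Phi_s(u(\hat y))$. By Lemma 4, this costs $\eta$. All slot messages are now a randomized function of $J$, of $(N_i,\Phi_i)_{i\ne s}$, and of $\Phi_s(u(\hat y))$.

2. Generate all maps from $N'$ instead of $N$, and use $\Phi_s(u(\bot))$ instead of $\Phi_s(u(\hat y))$. This leaves the distribution unchanged. The claim is trivial if $\hat y=\bot$, and tests with $s\notin I$ are unaffected. Otherwise $\hat y=y$ and $s\in I$. Since $N$ is not exceptional, some array indexed by $I\setminus\{s\}$ is typical for $y$. Restriction is linear, so it maps a uniform element of a space to a uniform element of the restricted space. By Lemma 2, the restricted functions have the same distribution in both experiments. Part 2 of Lemma 3, applied to each independent function, gives the claim.

3. Replace the simulation by $\mathsf{Slot}(N'_s,\Phi_s)\cup\mathsf{User}(\bot)$. This costs another $\eta$.

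The result is exactly $\mathsf{Sim}(J',N')$. The total distance is at most $2\eta+\delta^2/20\le3\delta/20$, as claimed.

By (6) and post-processing, the real slot messages provide DP with parameter $\varepsilon/2$ and additive term
$$\delta/20+(1+e^{1/2})\cdot3\delta/20<\delta/2.\qquad∎$$

### B. Proof of Theorem 3

Since $\kappa\le\ell$, the quantities $n$, $1/\varepsilon$, $1/\delta$, $b$, $\mu$, $2^r$, and $2^K$ are small. Each entry of a pattern is at most $2L^2$, so there are at most $(2L^2+1)^{kL}$ patterns. This number is small because $kL=O(\sqrt{\ell\kappa})$ and $\log L=O(\log(2\ell/\kappa))$.

Hence $T$, $R$, $1/\eta$, and the size of each $\Phi_s$ are small. By Lemma 4, so is $C_{tot}$.

Each space $W(N,\tau)$ has a small spanning set: let $g$ range over indicators of points, and let $p,q,\zeta_i$ range over bases. A uniform linear combination of this set is uniform in the space. So the shuffler and the users run in small expected time.

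It remains to perform step 8 without enumerating $\mathbb F^m$. Let $z$ be the vector of effective inputs of a test, and let $E$ be the span of its $R$ functions. For each $c\in[m]$, use linear algebra in $\mathcal G$ to find a nonzero univariate polynomial $p_c$ of degree at most $k$ with $p_c(t_c)\in E$. Skip the test if none exists.

Such a polynomial exists whenever $E$ is the entire space $\{P(\cdot,z):P\in W(N,\tau)\}$, because the masks then supply $\prod_{i:z_i\ne\bot}(t_c-z_{i,c})$. Every common zero of $E$ has a root of $p_c$ as its $c$-th coordinate. This leaves at most $k^m$ candidates, which is a small number, and we check each of them.

Finally, $\Gamma/\ell=\sqrt{\kappa/\ell}\,\log(2\ell/\kappa)$ tends to zero as $\kappa/\ell\to0$. ∎

### C. Proof of Theorem 4

We consider four events.

**(a) $h$ is injective on the items held by users.** This fails with probability at most $n^2/(2b)\le\delta/4$.

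**(b) Every slot with exactly one bundle is decoded correctly.** This fails with probability at most $\nu bK\eta=\delta/20$.

**(c) In each test whose slots have exactly one bundle each, the $R$ functions $P(\cdot,z)$ span $\{P(\cdot,z):P\in W(N,\tau)\}$.** Here $z$ is the vector of effective inputs. Given $N$ and $z$, these functions are independent and uniform in a space of dimension at most $G$. A union bound over nonzero linear functionals shows that they fail to span it with probability at most $2^{G-R}$. Over all tests, the failure probability is at most $\delta/4$.

**(d) Each item $x$ with $n_x>K/\beta$ holders has $k$ good slots in one bucket.** A slot is *good* for $x$ if it contains exactly one kept bundle from a holder of $x$, it contains no dummy bundle, and its array is typical for $x$.

To bound the failure probability of (d), choose a level $v<\nu$ such that $p=\beta2^{-v}/K$ satisfies $n_xp\in(1/2,1]$. Let $B_s$ be the number of kept bundles from holders of $x$ in slot $s$ of bucket $(v,h(x))$. Since $n_xp\le1$,
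$$\Pr[B_s=1]=n_xp(1-p)^{n_x-1}\ge n_xp\,e^{-n_xp}\ge0.303.$$
Let $A_s$ indicate that $J_s=0$ and that $N_s$ is typical for $x$. The $A_s$ are independent of each other and of the $B_s$, and $\mathbb E[A_s]\ge0.99/e$. The number of good slots is
$$\textstyle\sum_sA_s\mathbf 1[B_s\ge1]-\sum_sA_s\mathbf 1[B_s\ge2],$$
and its mean is at least $0.11K$.

We use three facts from [20]. Occupancy counts of independent balls are negatively associated. This property is preserved by adjoining independent variables and by taking increasing functions of disjoint sets of variables. Hoeffding's inequality holds for negatively associated variables.

By (4), each of the two sums deviates from its mean by $0.03K$ in the unfavorable direction with probability at most $\delta^2/20$. Otherwise, at least $0.05K=k$ slots are good. A union bound over at most $n\le1/\delta$ items shows that (d) fails with probability at most $\delta/10$.

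**Error Bound.** All four events hold together with probability at least $1-\delta$. By (b), (c), and Lemma 1, every element of $\Lambda$ is the input of some user.

Let $n_x>K/\beta$, and let $I$ consist of $k$ good slots for $x$ in one bucket. By (a), each of them contains exactly one bundle, and its effective input is $x$. Set $\tau_{ij}=N_i(j,\lambda_j(x))+1$. Typicality implies (1), so $\tau$ is a pattern. Every $\gamma_{ij}$ vanishes at $t=x$, so $x\in\Lambda$ by Lemma 1.

Thus each item outside $\Lambda$ has error at most $K/(\beta n)$. By (a), each item $x\in\Lambda$ has error $|D_{h(x)}-\mu|/n\le\mu/n$. Both bounds are $O(\log(1/\delta)/(\varepsilon n))$. ∎
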